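\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ecap}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pl}{\underline{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\title[Green Technology Adoption under Cap Uncertainty]{Cap Uncertainty Cannot Lower Green Technology Adoption under Free Entry, Gibrat's Law and Power-Law Entrants}
\author{Claude}
\date{Autonomous unpublished manuscript}

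\begin{document}

\begin{abstract}
This paper studies irreversible green technology adoption in a competitive industry whose emission cap is a stochastic process. We use a version of the model of Dammann and Ferrari in which technology is a geometric Brownian motion and profits are proportional to it. For every positive bounded cap process there is an equilibrium, and its carbon price is unique. Our main result assumes that the technology of entrants has a power-law distribution, for instance a uniform one, from zero up to the highest possible investment threshold. Then, whatever the cap, every cohort adopts with at least the probability it has in the stationary equilibrium, and with a strictly larger one unless the price is sure to stay at its stationary level. The proof uses only that entry is never strictly profitable, so it applies to other designs of the permit market as well. For general entry distributions the inequality can fail for a cohort. It still holds on time average for firms below the lowest investment threshold, and for the long-run share of adopters if the cap stays in a fixed positive band and entrants are small enough.
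\end{abstract}

\maketitle

\section{Introduction}

We ask whether uncertainty about an emission cap reduces green technology adoption when the carbon price is formed in an industry that polluting firms are free to enter.

The usual answer comes from the theory of real options. An irreversible investment is postponed when its return is risky \cite{MS,DP}, also when the risk is created by policy \cite{St}. This reasoning has been applied to abatement in \cite{In,AC,BMP} and recently in \cite{Rh}, and it is a standard argument for stabilizing carbon prices. In these studies the price is exogenous. Dammann and Ferrari \cite{DF} made it endogenous, by placing the adoption problem in an industry with entry and exit in the sense of Hopenhayn \cite{Ho}. Their equilibrium is stationary, however. Its carbon price is constant, so it leaves open what price risk does to adoption.

In our model the cap is an arbitrary positive bounded process on an arbitrary filtered probability space. Technology follows Gibrat's law, as in \cite{Mi,Lu}, profits are proportional to technology, and the exit rate exceeds the growth rate. We prove that an equilibrium exists and that its price is unique (Proposition \ref{prop:existence}). We then compare it with the stationary equilibrium, through the probability that a firm adopts before it exits.

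The main result is Theorem \ref{thm:main}. Suppose that the entry distribution is a power law from zero up to the highest possible investment threshold. Then \emph{the stationary equilibrium minimizes adoption among all equilibria, for all caps}. The inequality holds cohort by cohort, and it is strict whenever the price can depart from its stationary level. No Markov property, stationarity or smallness of the risk is required. At the same time, the present value of a cohort's green investment per entrant is exactly the same under every cap.

The reason is that free entry puts a ceiling on the value of a new polluter at every date, and a cohort enters only when this ceiling is reached. Measured by that value, later conditions can only be worse for polluters. Firms discount those conditions at the interest rate plus the exit rate. The probability of adoption discounts them at the exit rate alone, and so gives them more weight.

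Some condition on entrants is needed for the cohort statement, as we show by an example. Two results do not require a power law (Theorem \ref{thm:general}). The inequality holds on time average for every firm below the lowest threshold. It also holds for the long-run share of adopters when the cap stays in a positive band and entrants are small enough. The first rests on a fact about the single-firm problem (Theorem \ref{thm:single}): for such firms, no aggregate fluctuation in the gain from adoption can lower the time-averaged adoption probability, if the average gain is held fixed.

It is known that uncertainty does not always reduce investment. Sarkar \cite{Sa} shows that the probability of investing can increase with volatility. Closest to us, Hassett and Metcalf \cite{HM} find that a tax credit that jumps at random between two levels can speed up investment. Abel and Eberly \cite{AE} show that the effect on long-run capital has no fixed sign, and Bloom \cite{Bl} shows that real options do not affect the long-run rate of investment. Free entry under aggregate shocks is studied in \cite{Le,CP}, where the investment is entry itself. Zhao \cite{Zh} compares permits and charges under cost uncertainty. To our knowledge, there is no earlier inequality for the adoption probability that covers all forms of aggregate risk. Our existence result is related to mean-field games of optimal stopping. See \cite{DLT} for a discrete-time game with common noise, \cite{FP} for strong equilibria under a countable common noise or under monotonicity, and \cite{Sub} for equilibria in strict stopping times with heterogeneous producers.

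Let us describe the method. An envelope identity, of the kind used for stopping problems in \cite{KS}, expresses the \emph{discounted} adoption probability through the value function. Free entry therefore controls this quantity at every date. The difficulty is to remove the discounting while knowing almost nothing about the investment threshold. We do so by an inequality, valid for all stopping times, that changes the discount rate by restarting the firm whenever its technology is at a record level (Lemma \ref{lem:record}). It is an equality for constant thresholds, so nothing is lost at the stationary equilibrium. Its proof uses the balayage formula of Az\'ema and Yor, and the use of running maxima is in the spirit of \cite{BEK}. Existence follows from convex duality, an approach that goes back to \cite{LP}.

Section \ref{sec:model} presents the model and Section \ref{sec:single} treats the single firm. Section \ref{sec:equilibrium} contains the equilibrium results, and Section \ref{sec:case} gives examples. The proofs are in the appendices.

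\section{The Model}\label{sec:model}

Aggregate information is a filtration $\mathbb F=(\F_t)_{t\ge0}$ satisfying the usual conditions. A firm's own shock is an independent Brownian motion $W$, defined on a second factor of the probability space. We write $\mathbb G=(\G_t)_{t\ge0}$ for the usual augmentation of the joint filtration, and $\E^W$ for integration over $W$ alone. Sums over the continuum of firms are computed with $\E^W$.

\subsection*{Firms} Let $\mu\in\mathbb R$ and $\sigma>0$. A polluting firm with technology $z>0$ at date $t$ has technology
\[
Z_s=zX_s/X_t,\quad s\ge t,\qquad\text{where } X_t=\exp\big((\mu-\sigma^2/2)t+\sigma W_t\big).
\]
A \emph{price process} is an $\mathbb F$-progressive process $p$ with values in $[\pl,\infty)$. Here $\pl\ge0$ is a reserve price, which may be zero. At the price $p$ the firm earns $zk(p)$ and emits $zh(p)$, where $h=-k'$ by Hotelling's lemma. The function $k:[\pl,\infty)\to(0,\infty)$ is $C^1$, strictly convex, and decreases to zero. An example is a firm that chooses its fuel use $x$ to maximize $z^{\eps}x^{1-\eps}-(\delta+p)x$, with $0<\eps<1$ and $\delta>0$.

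\subsection*{Firm Exit} Firms die independently at a rate $\eta>\max\{\mu,0\}$ and discount at the rate $r>0$. We put $q=r+\eta$ and $\rho=q-\mu$. For $\lambda>0$, let $\beta_\lambda$ be the positive root of $\frac12\sigma^2\beta(\beta-1)+\mu\beta=\lambda$. We write $\beta=\beta_\eta$, so that $1<\beta<\beta_q$.

\subsection*{Green Technology Adoption} A firm can become carbon neutral once and for all by paying $I>0$. It is then worth $gz/\rho$, for a constant $g>0$. The gain from adoption per unit of technology is $G(p)=g-k(p)$, and we write $G_t=G(p_t)$.

\subsection*{The Optimal Irreversible Investment Problem} The value of a polluting firm is
\begin{equation}\label{eq:v}
v_t(z)=\esssup_{\tau\ge t}\E\Big[\int_t^\tau e^{-q(s-t)}k(p_s)Z_s\,ds+e^{-q(\tau-t)}\Big(\frac{gZ_\tau}{\rho}-I\Big)\one_{\{\tau<\infty\}}\,\Big|\,\G_t\Big],
\end{equation}
where $\tau$ ranges over $\mathbb G$-stopping times. Equivalently, $v_t(z)=gz/\rho-I+u_t(z)$ with
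\begin{equation}\label{eq:u}
u_t(z)=\esssup_{\tau\ge t}\E\Big[\int_t^\tau e^{-q(s-t)}\big(qI-G_sZ_s\big)ds\,\Big|\,\G_t\Big]\ge0 .
\end{equation}
For a constant price this is the problem of \cite{MS}. The firm adopts at the threshold $b(G(p))$, and below it the value is $v(z;p)$, where
\begin{equation}\label{eq:const}
b(G)=\frac{\beta_q}{\beta_q-1}\,\frac{\rho I}{G},\qquad
v(z;p)=\frac{zk(p)}{\rho}+\frac{I}{\beta_q-1}\Big(\frac{z}{b(G(p))}\Big)^{\beta_q}.
\end{equation}
We set $b(G)=\infty$ if $G\le0$, and we allow $p=\infty$ with $k(\infty)=0$. The lowest and highest thresholds are $b_\infty=b(g)$ and $\overline b=b(G(\pl))$.

\subsection*{New Entrants and the Entry Cost} The polluting firms present at date $0$ are distributed according to a finite measure $\nu_0$ on $(0,\infty)$. An entrant pays $c_e$ and then draws its technology from a probability measure $\xi$ on $(0,\infty)$ with mean $m$. The value of entry is $V_t=\int v_t\,d\xi$. For a constant price we denote it by $V(p)$.

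\begin{assumption}\label{ass:standing}
The measures $\nu_0$ and $\xi$ have no atoms and have finite first moments, and $\xi((0,b_\infty))>0$. Moreover, $c_e=V(p^*)$ for some $p^*\in(\pl,\infty)$ with $G(p^*)>0$.
\end{assumption}

This assumption is in force throughout. It makes $V(\cdot)$ strictly decreasing on $[\pl,\infty]$, so $p^*$ is unique. We put $b^*=b(G(p^*))$.

\subsection*{The Notion of Equilibria} A \emph{cap} is a bounded, strictly positive, $\mathbb F$-progressive process $\Ecap$. An \emph{entry process} is an $\mathbb F$-adapted, right-continuous, nondecreasing process $N$ with $N_{0-}=0$ and $\E\int e^{-rt}dN_t<\infty$. Let $\tau_t(z)$ be the optimal adoption time given by Proposition \ref{prop:threshold} below. The total technology of polluting firms is
\[
Y_t=\int y_{0,t}\,d\nu_0+\int_{[0,t]}\int y_{s,t}\,d\xi\,dN_s,\qquad
y_{s,t}(z)=ze^{-\eta(t-s)}\,\E^W\Big[\frac{X_t}{X_s}\one_{\{\tau_s(z)>t\}}\Big].
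\]

\begin{definition}\label{def:eq}
An equilibrium for the cap $\Ecap$ consists of a price process $p$ and an entry process $N$ such that
\begin{itemize}
\item[(i)] entry is never strictly profitable:
\begin{equation}\label{eq:NE}
V_t\le c_e\quad\text{for all }t\ge0,\text{ a.s.};
\end{equation}
\item[(ii)] entrants break even: $\int(c_e-V_t)\,dN_t=0$ a.s.;
\item[(iii)] the permit market clears: $dt\otimes\mathbb P$-a.e., $h(p_t)Y_t\le\Ecap_t$, with equality if $p_t>\pl$.
\end{itemize}
\end{definition}

For a constant cap and the invariant initial distribution, the constant price $p^*$ and a constant entry rate form the stationary equilibrium of \cite{DF}.

\begin{remark}
The model of \cite{DF} has general diffusions and profit functions, and no aggregate risk. We admit any aggregate risk but need the proportional specification above. We also take climate damages as given, so that $p^*$ does not depend on the level of the cap.
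\end{remark}

\section{The single-firm investment problem}\label{sec:single}

In this section $p$ is any price process. The proofs are in Appendix \ref{app:single}.

\begin{proposition}\label{prop:threshold}
There is an $\mathbb F$-optional process $b_t\in[b_\infty,\overline b]$ such that
$\tau_t(z)=\inf\{s\ge t: zX_s/X_t\ge b_s\}$
is optimal in \eqref{eq:v}.
\end{proposition}

Consider the firms that have technology $z$ at date $t$. The fraction of them that adopt before they die, and the corresponding probability at date $t$, are
\[
\alpha_t(z)=\E^W\big[e^{-\eta(\tau_t(z)-t)}\big],\qquad a_t(z)=\E[\alpha_t(z)\mid\F_t].
\]
The same definitions apply at finite $\mathbb F$-stopping times. The expected remaining time as a polluter is $(1-a_t(z))/\eta$, so a lower bound on $a_t(z)$ is also an upper bound on delay. For a constant gain $G$ the adoption probability is $\min\{1,(z/b(G))^\beta\}$.

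\begin{theorem}\label{thm:single}
Let $\overline G=\liminf_{T\to\infty}\frac1T\int_0^T\E[G_t]\,dt$ be positive. Then, for every $z\le b_\infty$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E[a_t(z)]\,dt\ \ge\ \Big(\frac{z}{b(\overline G)}\Big)^{\beta}.
\]
\end{theorem}

Thus a constant gain yields the least adoption among all gain processes with the same average. The condition $\eta>\mu$ matters here. If $\eta<\mu<q$, then $\beta<1$, and a positive gain drawn once at date $0$ would reverse the inequality by Jensen's inequality.

\section{A Continuum of Firms and Market Equilibrium}\label{sec:equilibrium}

\subsection*{Existence and Uniqueness of an Equilibrium} The equilibrium price minimizes the value of incumbents plus the value of permits, subject to \eqref{eq:NE}. The entry process is the multiplier of this constraint. Firms need not randomize, because $v_t$ is convex in $z$ and the optimal stopping time is unique wherever $v_t$ is differentiable. The proof is in Appendix \ref{app:existence}.

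\begin{proposition}\label{prop:existence}
For every cap there exists an equilibrium. Its price process is unique up to $dt\otimes\mathbb P$-null sets.
\end{proposition}

\subsection*{Comparison with the Stationary Equilibrium} An entrant at date $T$ adopts with probability $A_T=\int a_T\,d\xi$. In the stationary equilibrium this probability is
\[
A^*=\int a^*d\xi,\qquad a^*(z)=\min\{1,(z/b^*)^\beta\}.
\]
When $\E[N_T]>0$, the share of adopters among the firms that enter up to date $T$ is
\[
\mathsf A(T)=\frac{1}{\E[N_T]}\,\E\int_{[0,T]}\int\alpha_t\,d\xi\,dN_t .
\]

\begin{assumption}\label{ass:power}
We have $\overline b<\infty$, and there are $\kappa,\gamma>0$ with $\xi((0,z])=\kappa z^\gamma$ for $0<z\le\overline b$.
\end{assumption}

No particular shape is required above $\overline b$. The assumption covers the uniform distribution on $(0,\overline z)$ with $\overline z\ge\overline b$, and double Pareto distributions whose two branches meet at or above $\overline b$. The next theorem is the main result. It is proved in Appendix \ref{app:main}.

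\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:power} hold. There is a finite measure $w$ on $[0,\infty)$, which depends only on $(\mu,\sigma,r,\eta,\gamma)$ and charges every open interval, such that the following holds for every price process satisfying \eqref{eq:NE} and every finite $\mathbb F$-stopping time $T$.
\begin{itemize}
\item[(i)] Almost surely,
\begin{equation}\label{eq:main}
A_T\ \ge\ A^*+\frac{\gamma+1}{I}\,\E\Big[\int_{[0,\infty)}(c_e-V_{T+s})\,w(ds)\,\Big|\,\F_T\Big]\ \ge\ A^*.
\end{equation}
\item[(ii)] Up to null sets, $A_T=A^*$ if and only if $\mathbb P(p_s=p^*\text{ for a.e. }s\ge T\mid\F_T)=1$.
\item[(iii)] The present value of green investment per entrant is
\[
I\int\E\big[e^{-q(\tau_T(z)-T)}\,\big|\,\F_T\big]\xi(dz)=I\int\min\{1,(z/b^*)^{\beta_q}\}\,\xi(dz)+(\gamma+1)(c_e-V_T).
\]
It thus equals its stationary value whenever entry takes place.
\end{itemize}
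In particular, $\mathsf A(T)\ge A^*$ for every cap, every equilibrium and every horizon $T$ with $\E[N_T]>0$.
\end{theorem}

\begin{remark}
The theorem does not use market clearing. It applies equally to banking, price corridors, stability reserves and random taxes, provided that firms pay a price $p_t\ge\pl$ on each unit they emit and \eqref{eq:NE} holds.
\end{remark}

We now drop Assumption \ref{ass:power}. Let $\Pi$ be the right-continuous version of the present value of the gain,
\[
\Pi_t=\E\Big[\int_t^\infty e^{-\rho(s-t)}G_s\,ds\,\Big|\,\F_t\Big],\qquad\text{and let }\Pi^*=G(p^*)/\rho .
\]

\begin{theorem}\label{thm:general}
(i) Every price process satisfying \eqref{eq:NE} has $\Pi_t\ge\Pi^*$ for all $t$, a.s. For every $z\le b_\infty$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E[a_t(z)]\,dt\ \ge\ a^*(z)\Big(1+\liminf_{T\to\infty}\frac1T\int_0^T\E\Big|\frac{\Pi_t}{\Pi^*}-1\Big|\,dt\Big)^{\beta}.
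\]
(ii) Fix $p^*$, numbers $0<\Ecap_-\le\Ecap_+$, and all primitives other than $\xi$, $c_e$ and $\nu_0$. There is $\eps>0$ with the following property. If $\xi$ is carried by $(0,\eps]$ and $c_e=V(p^*)$, then every equilibrium for every cap with values in $[\Ecap_-,\Ecap_+]$ satisfies $\liminf_{T\to\infty}\mathsf A(T)\ge A^*$.
\end{theorem}

The proof is in Appendix \ref{app:general}. By part (i), the increase in adoption is at least of first order in the size of the fluctuations of $\Pi$.

\section{A Case Study with Uniformly Distributed Entrants}\label{sec:case}

In the first two examples $\xi$ is uniform on $(0,\overline z)$ with $\overline z\ge\overline b$. Note that any price process with \eqref{eq:NE} and $V_0=c_e$ arises in equilibrium: take $\nu_0=0$, let a unit mass enter at date $0$, and set $\Ecap_t=h(p_t)Y_t$.

\subsection*{Exogenous Price Risk} At a constant price $p$, an entrant adopts with probability
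\[
1-\frac{\beta}{\beta+1}\,\frac{b(G(p))}{\overline z}.
\]
This is strictly concave in $p$, because $G$ is positive and strictly concave. A nondegenerate price with mean $p^*$, drawn once at date $0$, therefore lowers expected adoption. So the usual conclusion can hold in this model when the price is exogenous. Such a price is not an equilibrium price, since it violates \eqref{eq:NE} on $\{p<p^*\}$.

\subsection*{The Threat of a Tighter Cap} Let the price jump from $p_0$ to $p_1>p^*$ at an exponential time. If the jump rate is small, there is $p_0\in(\pl,p^*)$ for which $V_t=c_e$ before the jump, and \eqref{eq:NE} holds. The threshold is a constant $b_0$ before the jump and is below $b^*$ afterwards. If $b_0\le b^*$, all firms would adopt weakly earlier than in the stationary equilibrium and some strictly earlier, contradicting Theorem \ref{thm:main}(iii). Hence $b_0>b^*$. While the threat lasts, the price is lower and the threshold is higher than in the stationary equilibrium. Nevertheless $A_0>A^*$. A higher threshold is therefore not evidence of lower expected adoption.

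\subsection*{The Role of the Entry Distribution} Assumption \ref{ass:power} cannot simply be removed from Theorem \ref{thm:main}. Suppose that $G(\pl)\le0$, and let
\[
\xi=(1-\eps)\,\mathcal U(0,\eps)+\eps\,\mathcal U(b^*,2b^*),\qquad c_e=V(p^*),
\]
where $\mathcal U$ denotes the uniform distribution. Fix $p_1>p^*$, and let the price be $\pl$ before a date $t_1$ and $p_1$ afterwards. Then $V_t$ is nonincreasing in $t$, and by continuity we can choose $t_1$ so that $V_0=c_e$. For small $\eps$, \eqref{eq:const} gives $c_e-V(p_1)\ge c\eps$, while $V_0-V(p_1)\le mk(\pl)t_1\le C\eps t_1$, with $c,C>0$ independent of $\eps$. So $t_1$ stays bounded away from zero as $\eps\to0$. No firm adopts before $t_1$, because the integrand in \eqref{eq:u} is positive until then. Since $\beta>1$, for small $\eps$ we obtain
\[
A_0\le(\eps/b_\infty)^\beta+\eps e^{-\eta t_1}<\eps\le A^*.
\]

\section{Conclusion}

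With free entry, Gibrat's law and power-law entrants, the stationary equilibrium of Dammann and Ferrari is the worst case for green adoption. Cap uncertainty can raise investment thresholds at some dates, but it cannot lower the probability that an entrant adopts. For other entry distributions, the same holds in the averaged senses of Theorem \ref{thm:general}.

These are statements about the expected number of adopters among risk-neutral firms. They do not say that a volatile cap raises welfare, and we have not proved them for general diffusions. They do show that the effect of price stabilization on adoption can change sign once the carbon price is determined in equilibrium.

\appendix

\section{Single-firm optimal investment problem}\label{app:single}

This appendix uses only that $G$ is $\mathbb F$-progressive with values in $[G(\pl),g]$. Infinite prices are therefore allowed. The letters $c$ and $C$ denote positive constants that may change from line to line.

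\begin{lemma}\label{lem:reg}
The field $u_t(z)$ has a version that is $\mathbb F$-adapted, c\`adl\`ag in $t$, convex and uniformly Lipschitz in $z$, and such that $u_t(z)/z$ is nonincreasing in $z$. Put $b_t=\inf\{z:u_t(z)=0\}$. Let $S$ be a finite $\mathbb G$-stopping time and let $\zeta>0$ be $\G_S$-measurable.
\begin{itemize}
\item[(i)] Formula \eqref{eq:u} holds with $(S,\zeta)$ in place of $(t,z)$, and $\tau_S(\zeta)$ is optimal.
\item[(ii)] On the event that $u_S$ is differentiable at $\zeta$,
\begin{equation}\label{eq:env}
I\,\E\big[e^{-q(\tau_S(\zeta)-S)}\,\big|\,\G_S\big]=I-u_S(\zeta)+\zeta u_S'(\zeta)=\zeta v_S'(\zeta)-v_S(\zeta).
\end{equation}
\item[(iii)] For finite $\mathbb F$-stopping times $T$ and $\delta\le1$, $\big|\E[u_{T+\delta}(z)\mid\F_T]-u_T(z)\big|\le C(1+z)\sqrt\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $(t,z)$, the integrand in \eqref{eq:u} does not involve the past of $W$, so $u_t(z)$ is $\F_t$-measurable. The expected reward of each stopping time is affine in $z$, with intercept in $[0,I]$ and slope bounded by $\sup|G|/\rho$. This gives the stated properties in $z$. By approximation, it also lets us replace $z$ by a $\G_t$-measurable variable.

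Replacing $\tau$ by $\tau\vee(t+\delta)$ changes the expected reward by at most $C(1+z)\delta$. Hence
\[
0\le u_t(z)-\E\Big[\int_t^{t+\delta}e^{-q(s-t)}(qI-G_sZ_s)\,ds+e^{-q\delta}u_{t+\delta}(Z_{t+\delta})\,\Big|\,\F_t\Big]\le C(1+z)\delta .
\]
With the Lipschitz bound this gives (iii) for deterministic $T$. By the first inequality and Jensen's inequality,
\[
e^{-qt}u_t(ze^{\mu t})+\int_0^te^{-qs}(qI-G_sze^{\mu s})\,ds
\]
is an $\mathbb F$-supermartingale, and its mean is continuous. Take c\`adl\`ag versions for rational $z$ and extend them by Lipschitz continuity. Approximating stopping times from above by discrete ones extends \eqref{eq:u} to $(S,\zeta)$, and (iii) to all $T$.

The cumulated reward is continuous on $[S,\infty]$ and, for bounded $\zeta$, has an integrable supremum. For such a reward, the first time it meets its Snell envelope is optimal \cite{EK}. This is the first time at which $u_s(\zeta X_s/X_S)=0$. It equals $\tau_S(\zeta)$, because $u_s(z)/z$ is nonincreasing. Localizing in $\zeta$ gives (i).

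Finally, using the time $\tau_S(\zeta)$ at all other initial values gives an affine minorant of $u_S$ that touches it at $\zeta$. Its intercept is $I\,\E[1-e^{-q(\tau_S(\zeta)-S)}\mid\G_S]$. At a point of differentiability this minorant is the tangent, which proves (ii).
\end{proof}

Proposition \ref{prop:threshold} follows, since comparison with the constant gains $g$ and $G(\pl)$ in \eqref{eq:u} gives $b_\infty\le b_t\le\overline b$. Subtracting the value of never adopting from \eqref{eq:v}, we also obtain
\begin{equation}\label{eq:option}
v_t(z)=z\Big(\frac g\rho-\Pi_t\Big)+\esssup_{\tau\ge t}\E\big[e^{-q(\tau-t)}(\Pi_\tau Z_\tau-I)\one_{\{\tau<\infty\}}\,\big|\,\G_t\big].
\end{equation}
Since $\Pi\le g/\rho$, the last term lies between $0$ and $Cz^{\beta_q}$.

\subsection{Changing the discount rate}
Let $\overline X_t=\max_{s\le t}X_s$. A stopping time $\tau$ is a \emph{record time} if $X_\tau=\overline X_\tau$ on $\{\tau<\infty\}$. Define
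\[
S_t=\inf\{s\ge t:X_s=\overline X_s\},\qquad \theta=\beta/\beta_q\in(0,1),\qquad \Gamma(dt)=\theta\big(\delta_0(dt)+re^{rt}dt\big).
\]
Discounted terms are understood to vanish when the stopping time in them is infinite.

\begin{lemma}\label{lem:record}
For every $\mathbb G$-stopping time $\tau$,
\[
\E[e^{-\eta\tau}\mid\F_0]\ \ge\ \int_{[0,\infty)}\E\big[e^{-q(\tau\vee S_t)}\,\big|\,\F_0\big]\,\Gamma(dt),
\]
with equality if $\tau$ is a record time. In particular, $\int\E[e^{-qS_t}]\,\Gamma(dt)=1$.
\end{lemma}

\begin{proof}
Let $L_s=\sup\{t\le s:X_t=\overline X_t\}$ and $M_s=\theta e^{rL_s}$. Since $S_t\le s$ if and only if $t\le L_s$, we have $M_s=\Gamma(\{t:S_t\le s\})$. Hence
\begin{equation}\label{eq:fub}
\int e^{-q(\tau\vee S_t)}\,\Gamma(dt)=\int_\tau^\infty qe^{-qs}M_s\,ds .
\end{equation}
Put $y_s=X_s/\overline X_s$, $R^1_s=e^{-qs}(1-y_s^{\beta_q})$ and $R^2_s=e^{-\eta s}y_s^{\beta}$. The process $e^{-\lambda s}X_s^{\beta_\lambda}$ is a martingale, and $\overline X$ increases only when $y=1$. Up to local martingales, therefore,
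\[
dR^1_s=-qe^{-qs}ds+\beta_qe^{-qs}\,d\log\overline X_s,\qquad dR^2_s=-\beta e^{-\eta s}\,d\log\overline X_s .
\]

The balayage formula \cite[Theorem VI.4.2]{RY} states the following. If $R$ is a continuous semimartingale, $L_s$ is its last zero before $s$, and $K$ is locally bounded and predictable, then $d(K_{L_s}R_s)=K_{L_s}dR_s$. (Whether $s$ itself is counted matters only at countably many zeros of $R$, and does not affect the formula.) The zeros of $R^1$ are the times at which $X=\overline X$, so $d(MR^1)=M\,dR^1$. At these times $M_s\beta_qe^{-qs}=\beta e^{-\eta s}$, so the terms in $d\log\overline X$ cancel. Thus
\[
M_sR^1_s+R^2_s+\int_0^sqe^{-qt}M_t\,dt
\]
is a local martingale. It is bounded, because $e^{-qs}M_s\le\theta e^{-\eta s}$, and $M_sR^1_s+R^2_s\to0$. Optional stopping gives
\[
\E\Big[\int_\tau^\infty qe^{-qs}M_s\,ds\,\Big|\,\G_\tau\Big]=M_\tau R^1_\tau+R^2_\tau\le e^{-\eta\tau}\big(\theta(1-y_\tau^{\beta_q})+y_\tau^{\theta\beta_q}\big)\le e^{-\eta\tau}.
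\]
The last step uses $x^\theta\le1-\theta+\theta x$. Both inequalities are equalities when $y_\tau=1$. Together with \eqref{eq:fub} this proves the lemma. The final claim is the case $\tau=0$.
\end{proof}

The restarted adoption time $\tau_{S_t}(zX_{S_t})=\inf\{s\ge S_t:zX_s\ge b_s\}$ is at least $\tau_0(z)\vee S_t$. Therefore
\begin{equation}\label{eq:restart}
a_0(z)\ \ge\ \int\E\big[\exp\big(-q\,\tau_{S_t}(zX_{S_t})\big)\,\big|\,\F_0\big]\,\Gamma(dt).
\end{equation}
\emph{For a constant price, \eqref{eq:restart} is an equality.} Indeed, $\tau_0(z)$ is then a record time. Moreover, if $\tau_0(z)<S_t<\infty$, then $zX_{S_t}=z\overline X_{S_t}$ is at least the threshold. So the restarted time equals $\tau_0(z)\vee S_t$ in every case.

For $j\in\mathbb R$ we define the deterministic measure
\[
w_j(ds)=\int\E\big[e^{-qS_t}X_{S_t}^{\,j}\,;\,S_t\in ds\big]\,\Gamma(dt).
\]
By Lemma \ref{lem:reg}(i), statements proved at date $0$ carry over to any finite $\mathbb F$-stopping time $T$. One applies them to $(\F_{T+s},\,p_{T+s},\,W_{T+s}-W_T)_{s\ge0}$.

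\subsection{Proof of Theorem \ref{thm:single}}

\textit{Step 1.} We integrate \eqref{eq:restart} against $z^{-2}dz$. Let $S=S_t$. The function $v_S$ is differentiable outside a countable set. By \eqref{eq:env}, Fubini's theorem and the substitution $y=zX_S$, on $\{S<\infty\}$,
\[
I\int_0^\infty\E\big[e^{-q(\tau_S(zX_S)-S)}\,\big|\,\G_S\big]\frac{dz}{z^2}=X_S\int_0^\infty\Big(\frac{v_S(y)}{y}\Big)'dy\ \ge\ X_S\Pi_S .
\]
Here we used $v_S(y)\ge gy/\rho-I$, and $v_S(y)/y\to g/\rho-\Pi_S$ as $y\to0$, which follows from \eqref{eq:option}. Equality holds if $b_S<\infty$. Since $(S,X_S)$ is independent of $\mathbb F$, we obtain, at every date $t$,
\begin{equation}\label{eq:zipf}
\int_0^\infty a_t(z)\frac{dz}{z^2}\ \ge\ \frac1I\int\E[\Pi_{t+s}\mid\F_t]\,w_1(ds).
\end{equation}
This is an equality for a constant gain $G>0$. So the total mass $|w_1|$ is finite, and
\begin{equation}\label{eq:mass}
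\frac{|w_1|\,G}{\rho I}=\int_0^\infty\min\{1,(z/b(G))^\beta\}\frac{dz}{z^2}=\frac{\beta}{(\beta-1)\,b(G)} .
\end{equation}
Let $\overline a_T(z)=\frac1T\int_0^T\E[a_t(z)]\,dt$. Averaging the shifts of a bounded function against a probability measure changes its time averages by $o(1)$. Hence \eqref{eq:zipf} and \eqref{eq:mass} give
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\int_0^\infty\overline a_T(z)\frac{dz}{z^2}\ \ge\ \frac{\beta}{(\beta-1)\,b(\overline G)} .
\end{equation}

\textit{Step 2.} We pass to a single value of $z$. For $x>0$, the density of the first passage time of $\log X$ at $x$, multiplied by $e^{-\eta s}$, is
\begin{equation}\label{eq:f}
f_x(s)=\frac{x\,e^{-\beta x}}{\sqrt{2\pi\sigma^2s^3}}\exp\Big(-\frac{(x-\mu_\eta s)^2}{2\sigma^2s}\Big),\qquad \mu_\eta=\mu-\frac{\sigma^2}2+\sigma^2\beta>0 .
\end{equation}
We have $\int f_x=e^{-\beta x}$ and $\int sf_x(s)\,ds\le1/\eta$. A firm adopts no later than it would if it ignored the threshold until this passage time. By the strong Markov property of $W$,
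\begin{equation}\label{eq:passage}
\alpha_t(z)\ge\int_0^\infty f_x(s)\,\alpha_{t+s}(ze^x)\,ds,\qquad\text{with equality if }ze^x\le b_\infty .
\end{equation}
Thus $\overline a_T(z)\ge(z/y)^\beta\,\overline a_T(y)-O(1/T)$ for $z<y$, with equality up to $O(1/T)$ if $y\le b_\infty$.

Fix $z\le b_\infty$, and write $\liminf_T\overline a_T(z)=(z/\hat b)^\beta$ with $\hat b\in(0,\infty]$. Along a sequence $T_n$ attaining this limit, the preceding relations give
\[
\limsup_n\overline a_{T_n}(y)\le\min\{1,(y/\hat b)^\beta\}\qquad\text{for every }y>0 .
\]
Also $\overline a_T(y)\le\min\{1,(y/b_\infty)^\beta\}$, which is integrable against $y^{-2}dy$ since $\beta>1$. By Fatou's lemma, the left side of \eqref{eq:lower} is at most $\beta/((\beta-1)\hat b)$. Hence $\hat b\le b(\overline G)$. \qed

\section{Proof of Proposition \ref{prop:existence}}\label{app:existence}

We first bound entry. We identify $N$ with the measure $dN$ on $[0,\infty)$. Put
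\[
\chi(s)=\frac{e^{-\eta s}}{m}\int z\,\E\big[X_s\,;\,z\overline X_s<b_\infty\big]\,\xi(dz).
\]
This function is bounded away from zero on compact intervals.

\begin{lemma}\label{lem:bound}
Suppose that the permit market clears for a cap $\Ecap\le\Ecap_+$, and that $dN$ is carried by $\{V\ge c_e\}$. Then $mN([t-1,t])\le\overline n$ for all $t$, a.s. The constant $\overline n$ depends on the cap only through $\Ecap_+$. It depends on $(\xi,c_e,\nu_0)$ only through positive lower bounds for $(c_e-V(\infty))/m$ and, on compact intervals, for $\chi$.
\end{lemma}

\begin{proof}
Choose $\ell,k_0>0$ with $k_0+k(\pl)e^{-\rho\ell}<\rho(c_e-V(\infty))/m$. Let $T$ be a finite stopping time, and work on the event $\{mN([T-1,T])>\overline n\}$. No firm adopts below $b_\infty$, so $Y_s\ge\overline n\inf_{[0,\ell+1]}\chi$ for $s\in[T,T+\ell]$. If $\overline n$ is large, market clearing forces $k(p_s)\le k_0$ a.e.\ on this interval. Then
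\[
V_T\le V(\infty)+m\,\E\Big[\int_T^\infty e^{-\rho(s-T)}k(p_s)\,ds\,\Big|\,\F_T\Big]<c_e .
\]
By the optional section theorem, a.s.\ $V_s<c_e$ for all $s$ with $mN([s-1,s])>\overline n$. If $mN([t-1,t])>\overline n$, then the set of $s\in[t-1,t]$ with $mN([t-1,s])>\overline n$ has positive $N$-measure. This is a contradiction.
\end{proof}

We now take the profit rate as the unknown. Let $\mathcal K$ be the set of progressive processes $k=(k_t)$ with values in $[0,k(\pl)]$. It is convex and weakly compact in $L^2(e^{-rt}dt\otimes\mathbb P)$. Let $P$ be the inverse of the function $k(\cdot)$, with $P(0)=\infty$. Write $\langle f,f'\rangle=\E\int e^{-rt}f_tf'_t\,dt$, and define
\begin{align*}
F(N,k)&=\E\int v_0(z;k)\,\nu_0(dz)+\E\int e^{-rt}\big(V_t(k)-c_e\big)dN_t,\\
H(N,k)&=F(N,k)+\langle\Ecap,P(k)\rangle .
\end{align*}
The values $v_t(z;k)$ are convex in $k$, and
\[
|v_t(z;k)-v_t(z;k')|\le z\,\E\Big[\int_t^\infty e^{-\rho(s-t)}|k_s-k'_s|\,ds\,\Big|\,\F_t\Big].
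\]
With Fatou's lemma, $H(N,\cdot)$ is convex and strongly lower semicontinuous, hence weakly lower semicontinuous. The same holds for $Q(k)=\E\int e^{-rt}((V_t(k)-c_e)^+)^2dt$. We will use the time change
\begin{equation}\label{eq:tc}
\int f_t\,dN_t=\int_0^\infty f_{T_y}\one_{\{T_y<\infty\}}\,dy,\qquad T_y=\inf\{t:N_t>y\}.
\end{equation}

\textit{Step 1. For given $N$, a process $k$ minimizes $H(N,\cdot)$ if and only if $P(k)$ clears the permit market. In that case it is the only minimizer.}

Let $Y$ be generated by $(N,k)$. Keeping all adoption times fixed gives
\begin{equation}\label{eq:sub}
F(N,k')\ge F(N,k)+\langle Y,k'-k\rangle\qquad\text{for all }k'\in\mathcal K .
\end{equation}
Market clearing says exactly that $k_t$ is the unique minimizer of $x\mapsto Y_tx+\Ecap_tP(x)$. By \eqref{eq:sub}, it therefore makes $k$ the unique minimizer of $H(N,\cdot)$.

For the converse, let $k^\eps=k+\eps(k'-k)$, and let $Y^\eps$ be generated by $(N,k^\eps)$. Fix a finite $\mathbb F$-stopping time $T$ and a point $z$ at which the convex function $\E[u_T(\cdot\,;k)]$ is differentiable. Let $\tau$ and $\tau^\eps$ be the adoption times from $(T,z)$ under $k$ and $k^\eps$. Let $J$ denote the expected reward in \eqref{eq:u} under $k$. Then $\tau^\eps$ is $O(\eps)$-optimal for $J$. So are $\tau\wedge\tau^\eps$ and $\tau\vee\tau^\eps$, because
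\[
J(\tau\wedge\tau^\eps)+J(\tau\vee\tau^\eps)=J(\tau)+J(\tau^\eps).
\]
Each of these two times gives an affine minorant of $\E[u_T(\cdot\,;k)]$ that is within $O(\eps)$ of it at $z$. By differentiability, both minorants converge to the tangent as $\eps\to0$. The difference of their intercepts is $I\,\E|e^{-q(\tau-T)}-e^{-q(\tau^\eps-T)}|$. Hence $\tau^\eps\to\tau$ in probability, in $[0,\infty]$.

For each $T$ the excluded values of $z$ are countable, and so are null for $\xi$ and $\nu_0$. By \eqref{eq:tc} and dominated convergence, $\langle Y^\eps,k'-k\rangle\to\langle Y,k'-k\rangle$.

Now let $k$ be a minimizer. By \eqref{eq:sub} at $k^\eps$ and the convexity of $P$,
\[
0\le\eps^{-1}\big(H(N,k^\eps)-H(N,k)\big)\le\langle Y^\eps,k'-k\rangle+\langle\Ecap,P(k')-P(k)\rangle .
\]
Let $\eps\to0$, with $k'$ the pointwise minimizer of $Y_tx+\Ecap_tP(x)$. This gives $k=k'$ a.e., so the market clears.

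\textit{Step 2. Penalization.} Let $k^n$ minimize $H(0,\cdot)+\frac n2Q$ over $\mathcal K$, and put $dN^n_t=n(V_t(k^n)-c_e)^+dt$. Take $k'$ with $H(0,k')<\infty$, and compare $k^n$ with $k^n+\eps(k'-k^n)$. Convexity of $V_t$ and of $H(0,\cdot)$ gives
\[
0\le\eps\big(H(N^n,k')-H(N^n,k^n)\big)+O(\eps^2).
\]
So $k^n$ minimizes $H(N^n,\cdot)$, that is,
\begin{equation}\label{eq:pen}
H(0,k^n)+nQ(k^n)=H(N^n,k^n)\le H(N^n,k')\qquad\text{for all }k'\in\mathcal K .
\end{equation}
By Step 1 and Lemma \ref{lem:bound}, $N^n_t\le C(1+t)$ uniformly in $n$. For $k'\equiv k(p^*)$ the right side of \eqref{eq:pen} does not depend on $n$. Since $H(0,\cdot)\ge0$, it follows that $Q(k^n)\to0$.

\textit{Step 3. Passage to the limit.} Along a subsequence, $k^n\to k$ weakly. Then $Q(k)=0$, and right-continuity gives \eqref{eq:NE}. By Mazur's lemma, there are convex combinations $\widetilde N^n$ of $N^n,N^{n+1},\dots$ that converge $dt\otimes\mathbb P$-a.e. The right-continuous version $N$ of the limit is an entry process, and $e^{-rt}d\widetilde N^n_t\to e^{-rt}dN_t$ weakly, a.s.

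Fix $k'\in\mathcal K$. The process $V^\delta_t=\delta^{-1}\int_t^{t+\delta}V_s(k')\,ds$ is bounded and has continuous paths, so
\[
\E\int e^{-rt}V_t^\delta\,d\widetilde N^n_t\to\E\int e^{-rt}V_t^\delta\,dN_t .
\]
By Lemma \ref{lem:reg}(iii) and \eqref{eq:tc}, replacing $V^\delta$ by $V(k')$ changes each of these expectations by at most $C\sqrt\delta$. Hence $H(\widetilde N^n,k')\to H(N,k')$. Since $H$ is affine in $N$, \eqref{eq:pen} and lower semicontinuity give
\[
H(0,k)\le H(N,k')\qquad\text{for all }k'\in\mathcal K .
\]
In particular $H(0,k)$ is finite. Taking $k'=k$ and using \eqref{eq:NE}, we find $H(N,k)=H(0,k)$, which is condition (ii) of Definition \ref{def:eq}. So $k$ minimizes $H(N,\cdot)$, and Step 1 gives condition (iii).

\textit{Step 4. Uniqueness.} Let $(k,N)$ and $(k',N')$ be equilibria with $k\ne k'$. By condition (ii), Step 1 and \eqref{eq:NE},
\[
H(0,k)=H(N,k)<H(N,k')\le H(0,k').
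\]
Exchanging the two equilibria gives a contradiction. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The following lemma does not need Assumption \ref{ass:power}.

\begin{lemma}\label{lem:floor}
If \eqref{eq:NE} holds, then $\Pi_t\ge\Pi^*$ for all $t$, a.s. If $V_t=c_e$ for all $t$, a.s., then $p=p^*$ a.e.
\end{lemma}

\begin{proof}
Let $\widehat V(x)$ be the value of entry for the constant gain $\rho x$. It is strictly decreasing on $[G(\pl)/\rho,g/\rho]$, and $\widehat V(\Pi^*)=c_e$. Let $\Pi_-$ be the largest and $\Pi_+$ the smallest constant such that $\Pi_-\le\Pi_t\le\Pi_+$ for all $t$, a.s. Replacing $\Pi_\tau$ by $\Pi_\pm$ in \eqref{eq:option} gives
\[
\widehat V(\Pi_-)-m(\Pi_t-\Pi_-)\le V_t\le\widehat V(\Pi_+)+m(\Pi_+-\Pi_t).
\]
The process $\Pi$ comes arbitrarily close to $\Pi_-$ with positive probability. So \eqref{eq:NE} implies $\widehat V(\Pi_-)\le c_e$, that is, $\Pi_-\ge\Pi^*$. If $V\equiv c_e$, the second inequality gives $\Pi_+\le\Pi^*$ in the same way. The martingale $\int_0^te^{-\rho s}G_s\,ds+e^{-\rho t}\Pi^*$ is then continuous and of finite variation, hence constant. So $G_t=G(p^*)$ a.e.
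\end{proof}

It suffices to prove the theorem for $T=0$. Let $U_t=\int u_t\,d\xi$, and let $U^*$ be its value at the constant price $p^*$. Then $U^*-U_t=c_e-V_t$.

\textit{Step 1.} The function $u_t$ vanishes on $[\overline b,\infty)$, and $\xi$ has density $\kappa\gamma z^{\gamma-1}$ below $\overline b$. For $x\ge1$, the substitution $y=xz$ and an integration by parts give
\begin{equation}\label{eq:power}
\int\big(u_t(xz)-xz\,u_t'(xz)\big)\xi(dz)=x^{-\gamma}\int_0^{\overline b}\big(u_t(y)-yu_t'(y)\big)\kappa\gamma y^{\gamma-1}dy=(\gamma+1)x^{-\gamma}U_t .
\end{equation}
With $x=1$ and \eqref{eq:env}, this reads
\[
I\int\E\big[1-e^{-q\tau_0(z)}\,\big|\,\F_0\big]\xi(dz)=(\gamma+1)U_0 .
\]
Subtracting the same identity for the price $p^*$ proves (iii).

\textit{Step 2.} Subtract \eqref{eq:restart} from the identity $1=\int\E[e^{-qS_t}]\,\Gamma(dt)$. This gives
\[
1-a_0(z)\le\int\E\Big[e^{-qS_t}\Big(1-e^{-q(\tau_{S_t}(zX_{S_t})-S_t)}\Big)\,\Big|\,\F_0\Big]\Gamma(dt).
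\]
Condition on $\G_{S_t}$ and integrate against $\xi$. As $\xi$ has no atoms, \eqref{eq:env} applies almost everywhere. On $\{S_t<\infty\}$ we have $X_{S_t}=\overline X_{S_t}\ge1$, so \eqref{eq:power} applies with $x=X_{S_t}$. Using the independence of $(S_t,X_{S_t})$ and $\mathbb F$, we obtain
\[
1-A_0\le\frac{\gamma+1}{I}\int\E\big[e^{-qS_t}X_{S_t}^{-\gamma}U_{S_t}\,\big|\,\F_0\big]\Gamma(dt)=\frac{\gamma+1}{I}\int\E[U_s\mid\F_0]\,w_{-\gamma}(ds).
\]
For the constant price $p^*$ this is an equality:
\[
1-A^*=\frac{\gamma+1}{I}\int U^*\,w_{-\gamma}(ds).
\]
Subtracting gives \eqref{eq:main} with $w=w_{-\gamma}$. The mass of $w$ is at most $1$ by Lemma \ref{lem:record}. The measure charges every interval $(s_1,s_2)$, because $\mathbb P(S_t<s_2)>0$ for each $t\in(s_1,s_2)$.

\textit{Step 3.} Suppose that $B=\{A_0=A^*\}$ has positive probability. By \eqref{eq:main}, $V_s=c_e$ a.s.\ on $B$ for a dense set of $s$, and hence for all $s$ by right-continuity. Lemma \ref{lem:floor}, applied under $\mathbb P(\cdot\mid B)$, gives $p=p^*$ a.e.\ on $B$. Conversely, on an $\F_0$-measurable event on which $p=p^*$ a.e., the threshold is $b^*$ and $A_0=A^*$. This proves (ii). The claim on $\mathsf A(T)$ follows from (i) and \eqref{eq:tc}. \qed

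\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\textit{Proof of (i).} Lemma \ref{lem:floor} gives $\Pi\ge\Pi^*$. The time averages of $\E[G_t]$ and $\rho\E[\Pi_t]$ differ by $o(1)$. Hence
\[
\frac{\overline G}{G(p^*)}=1+\liminf_{T\to\infty}\frac1T\int_0^T\E\Big|\frac{\Pi_t}{\Pi^*}-1\Big|\,dt .
\]
The claim follows from Theorem \ref{thm:single}, since $b(G)$ is proportional to $1/G$.

\textit{Proof of (ii).} Let $\eps\le b_\infty/2$ be small. The constants $c$, $C$, $\overline n$ and $\ell$ below do not depend on $\eps$, $\xi$, $\nu_0$, the cap or the equilibrium.

\textit{Step 1. Entry is bounded above and below.} By \eqref{eq:const},
\[
|c_e/m-k(p^*)/\rho|\le C\eps^{\beta_q-1},\qquad V(\infty)/m\le C\eps^{\beta_q-1}.
\]
Also $\chi(s)\ge e^{-\eta s}\E[X_s;\overline X_s<2]$. So Lemma \ref{lem:bound} holds with a uniform constant $\overline n$. Put $y_0=\Ecap_-/h(\pl)$ and
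\[
\widehat Y_t=e^{-(\eta-\mu)t}\int z\,\nu_0(dz)+m\int_{[0,t]}e^{-(\eta-\mu)(t-s)}dN_s\ \ge\ Y_t .
\]
We claim that $\widehat Y_t\ge y_0$ a.s. Work on the event $\{\widehat Y_t<y_0\}$, and let $S=\inf\{s\ge t:\widehat Y_s>y_0\}$ and $\Delta=S-t>0$. Market clearing gives $p=\pl$ a.e.\ on $[t,S)$. If $S<\infty$, then $N$ charges every interval $[S,S+\delta)$, so $V_S=c_e$ by right-continuity.

A firm may postpone adoption until $S$. By Jensen's inequality,
\[
v_t(z)\ge\E\Big[\frac{zk(\pl)}{\rho}\big(1-e^{-\rho\Delta}\big)+e^{-q\Delta}v_S(ze^{\mu\Delta})\,\Big|\,\F_t\Big].
\]
By \eqref{eq:env}, the derivative of $v_S(z)/z$ with respect to $\log z$ lies in $[0,Cz^{\beta_q-1}]$. For $z\le\eps$ it follows that
\[
e^{-q\Delta}v_S(ze^{\mu\Delta})\ge e^{-\rho\Delta}\big(v_S(z)-C\eps^{\beta_q-1}\Delta z\big).
\]
Integrate against $\xi$ and use $\rho\Delta e^{-\rho\Delta}\le1-e^{-\rho\Delta}$. This gives
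\[
V_t-c_e\ge\frac m\rho\big(k(\pl)-k(p^*)-C\eps^{\beta_q-1}\big)\,\E[1-e^{-\rho\Delta}\mid\F_t].
\]
For small $\eps$ the right side is positive, contradicting \eqref{eq:NE}. The claim follows, and by right-continuity it holds for all $t$ simultaneously.

Entry before date $t-\ell$ contributes at most $C\overline ne^{-(\eta-\mu)\ell}$ to $\widehat Y_t$. So there are $\ell$ and a date $t_0$, the latter depending on $\nu_0$, such that
\begin{equation}\label{eq:window}
mN([t-\ell,t])\ge y_0/2\qquad\text{for all }t\ge t_0 .
\end{equation}

\textit{Step 2. A representation of excess adoption.} Define the bounded process
\[
D_t=b_\infty\int_0^{b_\infty}\big(\alpha_t(y)-a^*(y)\big)\frac{dy}{y^2}.
\]
By \eqref{eq:zipf}, \eqref{eq:mass} and $\Pi\ge\Pi^*$, we have $\int_0^\infty(a_t-a^*)y^{-2}dy\ge0$. Since $a_t\le1=a^*$ above $b^*$, the integral over $(0,b^*)$ is nonnegative too. Now apply \eqref{eq:passage} with $x=\log(b^*/b_\infty)$. For $z\le b_\infty$, the function $a^*$ satisfies it with equality. Therefore
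\[
\E[D_t\mid\F_t]\ge b^*\int_0^\infty f_x(s)\,\E\Big[\int_0^{b^*}\big(a_{t+s}(y)-a^*(y)\big)\frac{dy}{y^2}\,\Big|\,\F_t\Big]ds\ \ge\ 0 .
\]
Next let $z<b_\infty$ and $x=\log(b_\infty/z)$. The equality case of \eqref{eq:passage} shows that $\alpha_t$ is continuous on $(0,b_\infty)$, and that
\[
\int_0^z\big(\alpha_t(y)-a^*(y)\big)\frac{dy}{y^2}=\frac1z\int_0^\infty f_x(s)D_{t+s}\,ds .
\]
Differentiating in $z$ and using \eqref{eq:f}, we get
\begin{equation}\label{eq:kernel}
\alpha_t(z)-a^*(z)=\int_0^\infty K_x(s)D_{t+s}\,ds,\qquad K_x(s)=f_x(s)\Big(\beta-1-\frac1x+\frac{x/s-\mu_\eta}{\sigma^2}\Big).
\end{equation}

\textit{Step 3. Summing over cohorts.} Let $\delta=\sigma^2(\beta-1)/(3\mu_\eta)$ and $s_x=x/\mu_\eta$. For large $x$ and $s\le(1+\delta)s_x$, the bracket in \eqref{eq:kernel} is at least $(\beta-1)/3$. For all $s$ it is at least $-C$. By \eqref{eq:f}, for large $x$,
\[
e^{\beta x}K_x(s)\ge
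\begin{cases}
0,& s\le(1+\delta)s_x,\\
c\,x^{-1/2},& s_x\le s\le s_x+\ell,\\
-Ce^{-cs},& s>(1+\delta)s_x .
\end{cases}
\]
With \eqref{eq:window} and Lemma \ref{lem:bound}, for $s\ge t_0+s_x$,
\[
me^{\beta x}\int_{[0,s]}K_x(s-t)\,dN_t\ \ge\ c\,x^{-1/2}-Ce^{-cx}.
\]
If $\eps$ is small, the right side is positive for every $z\le\eps$. Fix such a $z$. Since $N$ is adapted, \eqref{eq:kernel} gives
\[
\E\int_{[0,T]}\big(\alpha_t(z)-a^*(z)\big)dN_t=\int_0^\infty\E\Big[\E[D_s\mid\F_s]\int_{[0,s\wedge T]}K_x(s-t)\,dN_t\Big]ds .
\]
The integrand is nonnegative for $t_0+s_x\le s\le T$. The other values of $s$ contribute an amount that is bounded in $T$, by Lemma \ref{lem:bound} and because $\int(1+s)|K_x(s)|\,ds<\infty$.

Divide by $\E[N_T]$, which tends to infinity by \eqref{eq:window}. The ratio is at least $-1$, and its lower limit is nonnegative. Integrating against $\xi$ and applying Fatou's lemma gives $\liminf_T\mathsf A(T)\ge A^*$. \qed

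\begin{thebibliography}{99}
\bibitem{AC} L.~M. Abadie and J.~M. Chamorro, European CO$_2$ prices and carbon capture investments, \emph{Energy Economics} 30 (2008).
\bibitem{AE} A.~B. Abel and J.~C. Eberly, The effects of irreversibility and uncertainty on capital accumulation, \emph{J. Monetary Economics} 44 (1999).
\bibitem{BEK} P. Bank and N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, \emph{Ann. Probab.} 32 (2004).
\bibitem{Bl} N. Bloom, The real options effect of uncertainty on investment and labour demand, IFS Working Paper 00/15 (2000).
\bibitem{BMP} A. Brauneis, R. Mestel and S. Palan, Inducing low-carbon investment in the electric power industry through a price floor for emissions trading, \emph{Energy Policy} 53 (2013).
\bibitem{CP} R.~J. Caballero and R.~S. Pindyck, Uncertainty, investment, and industry evolution, \emph{International Economic Review} 37 (1996).
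\bibitem{DF} F. Dammann and G. Ferrari, A stationary equilibrium model of green technology adoption with endogenous carbon price, arXiv:2402.16401 (2024).
\bibitem{DP} A.~K. Dixit and R.~S. Pindyck, \emph{Investment under Uncertainty}, Princeton University Press, 1994.
\bibitem{DLT} R. Dumitrescu, M. Leutscher and P. Tankov, Energy transition under scenario uncertainty: a mean-field game of stopping with common noise, arXiv:2210.03554 (2022).
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, Lecture Notes in Mathematics 876, Springer, 1981.
\bibitem{FP} G. Ferrari and A. Pajola, Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise, arXiv:2507.19123 (2025).
\bibitem{HM} K.~A. Hassett and G.~E. Metcalf, Investment with uncertain tax policy: does random tax policy discourage investment?, \emph{Economic Journal} 109 (1999).
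\bibitem{Ho} H.~A. Hopenhayn, Entry, exit, and firm dynamics in long run equilibrium, \emph{Econometrica} 60 (1992).
\bibitem{In} M. Insley, On the option to invest in pollution control under a regime of tradable emissions allowances, \emph{Canadian J. Economics} 36 (2003).
\bibitem{KS} T. Kruse and P. Strack, Optimal stopping with private information, \emph{J. Economic Theory} 159 (2015).
\bibitem{Le} J.~V. Leahy, Investment in competitive equilibrium: the optimality of myopic behavior, \emph{Quarterly J. Economics} 108 (1993).
\bibitem{LP} R.~E. Lucas and E.~C. Prescott, Investment under uncertainty, \emph{Econometrica} 39 (1971).
\bibitem{Lu} E.~G.~J. Luttmer, Selection, growth, and the size distribution of firms, \emph{Quarterly J. Economics} 122 (2007).
\bibitem{MS} R. McDonald and D. Siegel, The value of waiting to invest, \emph{Quarterly J. Economics} 101 (1986).
\bibitem{Mi} J. Miao, Optimal capital structure and industry dynamics, \emph{J. Finance} 60 (2005).
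\bibitem{Sub} Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers, preprint, arXiv:2612.29709 (2026).
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{Rh} I. Rhoden, Optimal retirement of European fossil fuel power plants and the cost of delay, arXiv:2610.07239 (2026).
\bibitem{Sa} S. Sarkar, On the investment--uncertainty relationship in a real options model, \emph{J. Economic Dynamics and Control} 24 (2000).
\bibitem{St} N.~L. Stokey, Wait-and-see: investment options under policy uncertainty, NBER Working Paper 19630 (2013).
\bibitem{Zh} J. Zhao, Irreversible abatement investment under cost uncertainties: tradable emission permits and emissions charges, \emph{J. Public Economics} 87 (2003).
\end{thebibliography}

\end{document}
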